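# A Complexity Dichotomy for General-Sum Stochastic Differential Games of Cole–Hopf Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-player stochastic differential games with isotropic quadratic control costs and terminal state costs whose Hamilton–Jacobi–Bellman system becomes linear, up to one common drift, under a multivariate Cole–Hopf transformation. This class contains the cross-log-likelihood games, the standard game with a shared plant, and an open set of two-player games. Each such game has $N+1$ weights that sum to one. For bounded terminal costs with Lipschitz constant $O(n)$ in state dimension $n$, the weights decide whether the curse of dimensionality can be avoided. If at most two are nonzero, a nested path integral computes the equilibrium costs from polynomially many samples, for every fixed bound on the data. Otherwise, for a sufficiently large fixed bound, every randomized algorithm needs $2^{\Omega(n)}$ cost evaluations, and the problem is PSPACE-hard. The lower bounds hold at constant accuracy, for approximate subgame-perfect equilibria, and for driftless dynamics with a time-varying diagonal input gain.

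## I. Introduction

Feedback Nash equilibria of stochastic differential games are described by coupled nonlinear Hamilton–Jacobi–Bellman (HJB) equations, and grids for these equations grow exponentially with the state dimension. For a single controller, linearly solvable control avoids the grid: an exponential change of variables turns the value into an average over uncontrolled trajectories [2], [3]. Tomar and Tanaka [1] extended this method to general-sum games in which each player steers a separate team and the teams interact through cross-log-likelihood costs. This leaves a basic question. When one player's input also moves another player's state, can sampling, or any other method, still avoid the curse of dimensionality?

Markovian equilibria exist under structural conditions [4]–[6]. On the algorithmic side, multilevel Picard methods treat certain gradient-dependent nonlinearities [8]. Polynomial complexity was recently proved for scalar semilinear heat equations with dimension-independent Lipschitz data [9]. For finite discounted stochastic games, stationary equilibria are PPAD-hard to compute [10], [11], by reductions that design both the rewards and the controlled transitions.

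The closest work is that of Wang [7] on two risk-sensitive players who share a plant. For bounded path-dependent payoffs, Wang proves existence, and shows that uniqueness for all payoffs holds exactly on a critical curve, where the equations can be solved one after the other. That curve is $\kappa_0=0$ in the notation below. The common change of measure, the straight-line solutions, their composition along binary trees and the exponential convex functions used here all appear in [7] for that family. Computational complexity is not considered there.

This paper answers the question for every game of Cole–Hopf type (Definition 1), with the data class specified in Section II. The answer depends only on how many of $N+1$ numbers attached to the game vanish. The tractable games form a larger family than the linearly solvable games of [1]. Every remaining game is hard, with its control costs and couplings held fixed and only the terminal cost varying. In particular, the shared-plant game is hard for every $N\ge2$. So is the symmetric two-player cost structure of [1] after an arbitrarily small symmetric input coupling.

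To prove hardness, we make the equilibrium values evaluate Boolean formulas. We view the values as a martingale for an affine connection, following Darling [12], and we use the convex barycenters of Émery and Mokobodzki [13]. A max-plus limit in the sense of [14] reduces one random branching to a piecewise linear operation. The main step is to build from this operation a NOR gate that also removes errors.

Section II formulates the problem and Section III gives the dichotomy. Section IV constructs the hard instances, and Section V works out two examples.

## II. Problem Formulation

There are $N\ge2$ players and the horizon is $[0,1]$. The state in $\mathbb R^n$ follows

$$dx_t=f(t,x_t)\,dt+g(t,x_t)\,dv_t,\qquad x_0=0. \tag{1}$$

Under the reference measure $\mathbb P$, the input $v$ is an $n$-dimensional Wiener process with augmented filtration $(\mathcal F_t)$. We write $\mathbb E_t$ for conditional expectation under $\mathbb P$.

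A control $u^i$ is a bounded progressively measurable $\mathbb R^n$-valued functional of the path. Bounded feedback laws are included. A profile $u$ determines, by Girsanov's theorem, a measure $P^i$ under which

$$dv_t=\sum_jB_{ij}u^j_t\,dt+dw^i_t,\qquad B_{ii}=1,$$

where $w^i$ is a Wiener process. Player $i$ has cost-to-go

$$\mathcal J^i_t(u)=\mathbb E_{P^i}\Big[\int_t^1\ell^i(u_s)\,ds+\Psi^i(x_1)\,\Big|\,\mathcal F_t\Big],\qquad \ell^i(u)=\tfrac12\sum_{j,k}G^i_{jk}\,u^j\cdot u^k.$$

Each $G^i$ is a symmetric $N\times N$ matrix. The costs are isotropic in the sense that the coefficients $G^i_{jk}$ are scalars. Put $\alpha_{ij}=G^i_{ij}$. We assume that $\alpha_{ii}>0$ and that $\alpha$ has an inverse $\beta$. All $N\times N$ matrices act on the player index.

A profile $u$ is an *$\varepsilon$-equilibrium* if

$$\mathcal J^i_t(u)\le\mathcal J^i_t(\tilde u^i,u^{-i})+\varepsilon\quad\text{a.s.}$$

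for all $i$, all $t$ and all controls $\tilde u^i$. This is the subgame-perfect notion.

Let $\mathcal L^i(u,p^i)=\ell^i(u)+(Bu)^i\cdot p^i$. Its gradient in $u^i$ is $(\alpha u)^i+p^i$, so the first-order conditions give $u=-\beta p$. With $H^i(p)=\mathcal L^i(-\beta p,p^i)$ and $p^i=g^\top\nabla J^i$, the HJB system is

$$-\partial_tJ^i=f^\top\nabla J^i+\tfrac12\mathrm{Tr}(gg^\top\nabla^2J^i)+H^i(p),\qquad J(1,\cdot)=\Psi. \tag{2}$$

We call $(B,G^1,\dots,G^N)$ the *game* and $(f,g,\Psi)$ an *instance*. Using Euclidean and Frobenius norms, let $\mathcal I_n(K)$ be the class of continuous instances such that:

- $|f|,|g|,|\Psi|\le K$;
- $f$ and $g$ are $K$-Lipschitz in $x$, and $\Psi$ is $Kn$-Lipschitz;
- $gg^\top$ is bounded below by a positive multiple of the identity, which may depend on the instance.

**Problem 1.** Fix a game and $K$. Given an instance in $\mathcal I_n(K)$, approximate the vector $J(0,0)$ of equilibrium costs, with success probability at least $2/3$.

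An algorithm knows $f$ and $g$. It pays one unit for an evaluation of $\Psi$, for a sample of the uncontrolled state $x_{t'}$ given $x_t$, or for an elementary real operation. The lower bound counts only evaluations of $\Psi$. The letters $c,C$ denote positive constants independent of $n$.

## III. Main Results

**Definition 1 (Cole–Hopf type).** A game is of *Cole–Hopf type* if there are an invertible matrix $\Lambda$ and numbers $\kappa_1,\dots,\kappa_N$ such that, with $q=\Lambda p$,

$$(\Lambda H(p))^i=\tfrac12|q^i|^2-q^i\cdot\sum_{j=1}^N\kappa_jq^j. \tag{3}$$

Its *weights* are $\kappa_1,\dots,\kappa_N$ and $\kappa_0=1-\sum_{j\ge1}\kappa_j$.

For such a game, the functions $Z^i=\exp((\Lambda J)^i)$ satisfy

$$-\partial_tZ^i=\Big(f-gg^\top\nabla\sum_j\kappa_j\log Z^j\Big)^{\!\top}\nabla Z^i+\tfrac12\mathrm{Tr}(gg^\top\nabla^2Z^i).$$

The only nonlinearity is a drift common to all players. Along (1), the process $Y_t=\Lambda J(t,x_t)$ solves the backward stochastic differential equation (BSDE)

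$$dY^i=\Big(\sum_j\kappa_jq^j-\tfrac12q^i\Big)\cdot q^i\,dt+q^i\cdot dv,\qquad Y_1=\Lambda\Psi(x_1). \tag{4}$$

Set $Y^0=0$ and $q^0=0$. Since the weights sum to one, the differences $Y^i-Y^k$ satisfy (4) with $q^j$ replaced by $q^j-q^k$ and the sum taken over $0\le j\le N$. We may therefore permute all $N+1$ weights freely.

**Remark 1.** The equilibrium in Problem 1 is well defined. By [6, Theorem 2.5 and Proposition 1.3], a Markovian forward-backward system has a bounded solution with bounded gradient under the following conditions: the coefficients are continuous, the diffusion is bounded, Lipschitz and uniformly elliptic, the forward drift is $O(1+|q|)$, the terminal function is bounded and Lipschitz, and the driver satisfies conditions $(H_{AB})$ and $(H_{BF})$ of [6]. Take the drift $f-g\sum_j\kappa_jq^j$ and the driver $\frac12|q^i|^2$. This driver satisfies $(H_{BF})$, and it satisfies $(H_{AB})$ with the coordinate vectors and their negatives.

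Thus (4) has a solution with bounded $q$. It is unique among such solutions by Lipschitz BSDE theory. The bounded feedback $u=-\beta p$ is a $0$-equilibrium, by (9) below.

Two games of Cole–Hopf type are of particular interest.

- The games of [1], with zero nominal controls, have $B=I$ and $\ell^i=\sum_j\alpha_{ij}(u^j\cdot u^i-\frac12|u^j|^2)$. Here $\Lambda=-\beta$ and the weights are $(1,0,\dots,0)$.
- The *shared-plant game* has $B_{ij}=1$ and $\ell^i=\frac12|u^i|^2$. Here $\Lambda=I$ and the weights are $(1-N,1,\dots,1)$.

For two players, the class contains a neighborhood of each of these games.

**Lemma 1.** *Let $N=2$, and evaluate $H$ on scalar $p^1,p^2$. The game is of Cole–Hopf type if and only if the cubic form $p^1H^2(p)-p^2H^1(p)$ has three distinct real linear factors.*

*Proof.* For (3), the cubic is $\frac12q^1q^2(q^2-q^1)$. In general, the substitution $q=\Lambda p$ changes a cubic $F$ into $\det\Lambda\cdot F(\Lambda^{-1}q)$. Any three distinct lines can be moved to $q^1=0$, $q^2=0$ and $q^1=q^2$, and a scalar multiple of $\Lambda$ adjusts the constant factor.

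After this normalization, the quadratic vector with components $(\Lambda H)^i-\frac12(q^i)^2$ is everywhere parallel to $q$. It is therefore $q$ times a linear form. For vector-valued $p$, sum over the $n$ components. ∎

We now state the tractable half of the dichotomy.

**Theorem 1 (Nested Path Integral).** *Suppose that a game of Cole–Hopf type has at most two nonzero weights. For every $K$ there is a constant $C$ such that Problem 1 can be solved to any accuracy $\varepsilon\in(0,1)$ at cost $C(n/\varepsilon)^C$.*

*Proof.* Label the weights so that $\kappa_j=0$ for $j\ge2$.

*Step 1: Representation.* Let $S(y)=\int_0^ye^{(1-2\kappa_1)r}dr$. By (4), $S(Y^1)$ is a bounded martingale, so

$$Y^1_t=S^{-1}\big(\mathbb E_t\,S(Y^1_1)\big). \tag{5}$$

In particular $|Y^1|\le C$. By Gronwall's inequality, the flow of (1) is $C$-Lipschitz in mean square. Hence the right side of (5) is $Cn$-Lipschitz in $x_t$, and $|q^1|\le Cn$.

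Let $Q$ have density $D$ with respect to $\mathbb P$, where $D$ is the stochastic exponential of $-\kappa_1\int q^1\cdot dv$. Each $e^{Y^i}$ is a $Q$-martingale. With $\Sigma=\int_0^1|q^1|^2dt$, equation (4) gives

$$e^{Y^i_0}=\mathbb E\big[De^{Y^i_1}\big],\qquad D=\exp\big(-\kappa_1(Y^1_1-Y^1_0)-\tfrac12\kappa_0\kappa_1\Sigma\big). \tag{6}$$

*Step 2: Truncation.* The processes $S(Y^1)$ and $e^{Y^1}$ are martingales bounded by $C$ under $\mathbb P$ and $Q$, respectively. Under either measure, the conditional expectation of $\int_\tau^1|q^1|^2dt$ is therefore at most $C$ for every stopping time $\tau$. The energy inequalities [15] give

$$\mathbb P(\Sigma>L)+Q(\Sigma>L)\le Ce^{-cL}.$$

Replacing $\Sigma$ by $\min(\Sigma,L)$ changes $D$ by at most $(D+C)\mathbf 1_{\{\Sigma>L\}}$. It thus changes (6) by at most $Ce^{-cL}$.

*Step 3: Sampling.* Sample a trajectory at the times $k/M$, $0\le k\le M$. At each of these points, estimate (5) from $M^3$ fresh samples. Let $\hat\Sigma$ be the sum of the squared increments of the estimates.

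For the exact values, this sum differs from $\Sigma$ by

$$2\sum_k\int_{k/M}^{(k+1)/M}(Y^1_t-Y^1_{k/M})\,dY^1_t,$$

which has $L^1$ norm at most $Cn^4M^{-1/2}$. Each estimate is bounded and has mean error at most $CM^{-3/2}$. Hence $\mathbb E|\hat\Sigma-\Sigma|\le Cn^4M^{-1/2}$.

Insert $\min(\hat\Sigma,L)$ and the estimate of $Y^1_0$ into (6), and average $M$ independent repetitions. The mean absolute error is at most

$$Ce^{-cL}+Ce^{CL}n^4M^{-1/2}.$$

Take $L$ of order $\log(2/\varepsilon)$ and $M$ polynomial in $n/\varepsilon$. Since $e^{Y^i_0}\ge c$, Markov's inequality and a logarithm give $Y_0$, and hence $J(0,0)$, to the required accuracy. The cost is $O(M^5)$. ∎

The second result shows that no other game in the class is tractable.

**Theorem 2 (Curse of Dimensionality).** *Suppose that a game of Cole–Hopf type has at least three nonzero weights. There are constants $K,c,\varepsilon_0>0$ and smooth diagonal matrices $g_n(t)$ with the following properties. Consider instances $(0,g_n,\Psi)\in\mathcal I_n(K)$ with smooth $\Psi$, and the task of finding a vector within distance $1$ of $\mathcal J_0(u)$ for some $\varepsilon_0$-equilibrium $u$.*

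1. *For all large $n$, every randomized algorithm that succeeds on each instance with probability at least $2/3$ makes at least $2^{cn}$ evaluations of $\Psi$ in the worst case.*
2. *If $\Psi$ is given by a program that evaluates it in polynomial time, the task is PSPACE-hard.*

The exact equilibrium is an $\varepsilon_0$-equilibrium, so both statements apply to Problem 1. The proof occupies Section IV. Reading off the weights gives the following consequence.

**Corollary 1.** *The conclusions of Theorem 2 hold for the shared-plant game with any $N\ge2$.*

## IV. Construction of Hard Instances

Assume that at least three weights are nonzero. Some two of them have a sum different from one, since otherwise every nonzero weight would equal $1/2$ and the total would exceed one. Label these two $\kappa_1,\kappa_2$, and set

$$m_1=2\kappa_1,\qquad m_2=2\kappa_2,\qquad m_0=2-m_1-m_2.$$

All three numbers are nonzero. We identify $\mathbb R^2$ with the plane $y^3=\dots=y^N=0$ and keep the convention $y^0=0$.

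### A. Convex Functions and Approximate Equilibria

For $h\in\mathbb R^N$, let $\mathcal Q(h)^l=2(\kappa\cdot h)h^l-(h^l)^2$. A *geodesic* is a solution of $\ddot y=\mathcal Q(\dot y)$. The second derivative of a function $\phi$ along a geodesic with velocity $h$ is

$$\mathcal A\phi(y)[h]=h^\top\nabla^2\phi(y)h+\nabla\phi(y)\cdot\mathcal Q(h).$$

By Itô's formula, the drift of $\phi(Y)$ under (4) is one half of the sum of $\mathcal A\phi(Y)[h]$ over the $n$ columns $h$ of $q$.

In the coordinates $Z=e^y$, geodesics satisfy $\ddot Z=2(\kappa\cdot\dot y)\dot Z$. Thus $Z$ moves on a straight line, with speed proportional to $\prod_l(Z^l)^{2\kappa_l}$. Any two points $y,y'$ are joined by a unique geodesic $\Gamma_s(y,y')$, $0\le s\le1$.

A set is *$Z$-convex* if its image under $y\mapsto e^y$ is convex. Compact coordinate boxes are $Z$-convex. Given such a box $\mathcal B$, a *test function* is a smooth $\phi$ with $\mathcal A\phi\ge0$ on $\mathcal B$.

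**Lemma 2.** *There is a test function $\phi_0$ with $\mathcal A\phi_0$ positive definite on $\mathcal B$. If $\mathcal K\subset\mathcal B$ is compact and $Z$-convex and $O\supset\mathcal K$ is open, there is a test function $\phi\ge0$ that vanishes on $\mathcal K$ and has $\phi>0$ and $\mathcal A\phi$ positive definite on $\mathcal B\setminus O$.*

*Proof.* Let $P$ be a strictly convex quadratic polynomial and $F=\exp(MP(e^y))$. Along a geodesic,

$$\frac{\mathcal AF}{MF}=\dot Z^\top\nabla^2P\,\dot Z+2(\kappa\cdot h)\dot P+M\dot P^2\ge c|h|^2-\frac{(\kappa\cdot h)^2}{M}.$$

This is positive definite for large $M$, which gives $\phi_0$.

For $y\in\mathcal B\setminus O$, choose $P$ negative on $e^{\mathcal K}$ and positive at $e^y$. Compose $F$ with a smooth convex nondecreasing function that vanishes exactly on $(-\infty,1]$. The result is a test function with the required strict inequalities near $y$. By compactness, a finite sum of such functions works. ∎

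Given a profile $u$, let $V^i$ be the bounded solution of the scalar BSDE

$$dV^i=-\min_{\tilde u^i}\mathcal L^i\big((\tilde u^i,u^{-i}),p^i\big)\,dt+p^i\cdot dv,\qquad V^i_1=\Psi^i(x_1). \tag{7}$$

The minimum is $-|p^i|^2/(2\alpha_{ii})$ plus an affine function of $p^i$ with bounded coefficients. Hence $\exp(-V^i/\alpha_{ii})$ solves a linear BSDE. This gives existence, uniqueness, the BMO property of $\int p^i\cdot dv$, and

$$\|V^i_t\|_\infty\le\|V^i_{t'}\|_\infty+C_u(t'-t),\qquad t\le t', \tag{8}$$

where $C_u$ depends on the bound for $u$. From now on, $Y=\Lambda V$.

**Lemma 3.** *For every box $\mathcal B_0$ there is a box $\mathcal B\supset\mathcal B_0$ with the following property. For each test function $\phi$ and each $\delta>0$, there is $\varepsilon>0$, independent of $n$, such that whenever $\Lambda\Psi$ takes values in $\mathcal B_0$ and $u$ is an $\varepsilon$-equilibrium, $Y$ stays in $\mathcal B$ and*

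$$\phi(Y_t)\le\mathbb E_t\,\phi(Y_{t'})+\delta,\qquad t\le t'.$$

*Proof. Step 1: Regret.* Let $e=\alpha u+p$ and $\rho^i=\mathcal J^i(u)-V^i$. Subtracting (7) from the linear BSDE for $\mathcal J^i(u)$ gives, for some process $\xi^i$,

$$d\rho^i=-\Big(\frac{|e^i|^2}{2\alpha_{ii}}+\xi^i\cdot(Bu)^i\Big)dt+\xi^i\cdot dv,\qquad\rho^i_1=0. \tag{9}$$

Thus $\rho^i_t$ is the conditional $P^i$-expectation of $\frac{\alpha_{ii}}2\int_t^1|u^i-u^{i*}|^2ds$, where $u^{i*}$ is the minimizer in (7).

Apply this identity to the deviations $u^{i*}\mathbf 1_{\{|u^{i*}|\le M\}}$. Their densities satisfy a reverse Hölder inequality uniformly in $M$, and $\int|u^{i*}|^2dt$ has all moments [15]. Their regrets therefore tend to zero as $M\to\infty$. Consequently $0\le\rho^i\le\varepsilon$ in an $\varepsilon$-equilibrium.

*Step 2: A submartingale.* Suppose for now that $Y\in\mathcal B$ on $[t,1]$. After adding a small multiple of $\phi_0$, we may assume that $\mathcal A\phi$ is positive definite. Since $u=\beta(e-p)$, the minimum in (7) is $H^i(p)+O(|e||p|+|e|^2)$. The drift of $\phi(Y)$ is therefore at least $c|p|^2-C|e|^2$.

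Let $F(\rho)=\rho^2/(4\varepsilon)-\rho$. On $[0,\varepsilon]$ we have $-1\le F'\le-\frac12$ and $-\varepsilon\le F\le0$. By (9), the drift of $F(\rho^i)$ is at least

$$\frac{|e^i|^2}{4\alpha_{ii}}-|\xi^i||(Bu)^i|+\frac{|\xi^i|^2}{4\varepsilon}\ \ge\ \frac{|e^i|^2}{4\alpha_{ii}}-C\varepsilon(|p|^2+|e|^2).$$

Choose $M$ large and then $\varepsilon$ small. The bounded process $\phi(Y)+M\sum_iF(\rho^i)$ is then a submartingale. This gives the inequality with error $MN\varepsilon$.

*Step 3: Confinement.* Choose $K_1$ with $\Lambda^{-1}\mathcal B_0\subset(-K_1,K_1)^N$, and let $\mathcal B$ contain $\Lambda[-K_1-1,K_1+1]^N$. Apply Step 2 to the function of Lemma 2 for $\mathcal K=\mathcal B_0$ and $O=\Lambda(-K_1,K_1)^N$. For small $\varepsilon$, the assumption $Y\in\mathcal B$ on $[t,1]$ then implies $|V^i_t|<K_1$ for all $i$. By (8), the assumption extends backward by a time $1/C_u$. Starting from $t=1$, finitely many extensions cover $[0,1]$. ∎

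### B. One Branching Step

For compact sets $U,U'\subset\mathcal B$, let $\mathrm{Bar}_s(U,U')$ be the set of $y\in\mathcal B$ such that

$$\phi(y)\le(1-s)\max_U\phi+s\max_{U'}\phi \tag{10}$$

for all test functions. We locate this set when $U$ and $U'$ are small and far apart.

For $a,b\in\mathbb R^2$ and $\theta>0$, put

$$z_l=a^l-b^l\quad(l=0,1,2),\qquad\psi(z)=z-\sum_{l=0}^2m_l(z-z_l)^+.$$

The function $\psi$ has slope $1$ at $-\infty$ and slope $-1$ at $+\infty$. Let $z_*$ be the smallest solution of $\psi(z_*)=\max\psi-\theta$, and define

$$(a\oplus_\theta b)^l=\max(a^l,\,b^l+z_*)-\max(0,z_*).$$

Call $(a,b,\theta)$ *regular* if $z_0,z_1,z_2,z_*$ are distinct. In that case we name the indices so that

$$z_k<z_i<z_j.$$

At a regular triple, $\psi$ has positive slope at $z_*$ and is below $\psi(z_*)$ everywhere to the left. Hence regularity is an open condition, and $\oplus_\theta$ is locally Lipschitz there. We measure errors by $\|\Delta\|=\max_{0\le l,l'\le2}|\Delta^l-\Delta^{l'}|$.

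**Lemma 4.** *Fix $\theta$. Every regular pair has a compact neighborhood $\mathcal N$ and constants $c,C$ such that the following holds for all large $R$ and all $(a,b)\in\mathcal N$. With $s=e^{-R\theta}$ and $y_*=\Gamma_s(Ra,Rb)$,*

$$\|y_*-R(a\oplus_\theta b)\|\le C\log R. \tag{11}$$

*Let $0<\eta\le R^{-2}$ and $\eta_1,\eta_2\in[e^{-cR}\eta,\eta]$. Define the planar sets*

$$U=\{Ra+\Delta:\|\Delta\|\le\eta,\ |\Delta^i-\Delta^j|\le\eta_1\},\qquad U'=\{Rb+\Delta:\|\Delta\|\le\eta_2\}.$$

*For any box $\mathcal B$ containing them, every $y_*+\Delta\in\mathrm{Bar}_s(U,U')$ lies in the plane and satisfies:*

- *(a) $\|\Delta\|<CR\eta$;*
- *(b) $|\Delta^i-\Delta^j|<CR\eta_1$ if $z_*<z_i$;*
- *(c) $\|\Delta\|<CR(\eta_1+\eta_2)$ if $z_*>z_k$;*
- *(d) $\|\Delta\|<CR\eta_2$ if $z_*>z_i$.*

*Proof. Step 1: Localization.* Let $\mathcal K$ be the $Z$-convex hull of $U\cup U'$. Lemma 2 shows that $\mathrm{Bar}_s(U,U')\subset\mathcal K$.

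We claim that (10) also holds for any smooth planar $\phi$ with $\mathcal A\phi\ge0$ on $\mathcal K$ alone. For $\delta>0$ and large $M$, the function

$$\phi(y^1,y^2)+\delta\phi_0(y)+M\sum_{l\ge3}(y^l)^2$$

has positive definite $\mathcal A$ on $\mathcal K$, and hence on an open set $O\supset\mathcal K$. Adding a large multiple of the function from Lemma 2 gives a test function equal to $\phi+\delta\phi_0$ on $\mathcal K$. Letting $\delta\to0$ proves the claim.

The rest of the proof is planar. Permuting the indices $0,1,2$ preserves geodesics and the operation $\oplus_\theta$. It also preserves $Z$-convexity, since it acts projectively on $Z$. We may thus assume $(k,i,j)=(1,2,0)$.

*Step 2: The geodesic.* Parametrize it by

$$e^{y}=\frac{e^{Ra}+e^{Rb+\zeta}}{1+e^\zeta},\qquad\zeta\in\mathbb R.$$

By the speed formula, its geodesic parameter is $S=I^{-1}\int_{-\infty}^\zeta W$, where

$$W(\zeta)=e^\zeta\prod_{l=0}^2(1+e^{\zeta-Rz_l})^{-m_l}\asymp e^{R\psi(\zeta/R)},\qquad I=\int_{\mathbb R}W.$$

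Here $\asymp$ means equality up to factors independent of $R$. Note that $c\le Ie^{-R\max\psi}\le CR$.

Choose $\mathcal N$ and $\delta_0>0$ so small that the gaps between $z_0,z_1,z_2,z_*$ exceed $4\delta_0$ and

$$\psi(z)\le\psi(z')-c(z'-z)\qquad\text{for } z\le z',\ |z'-z_*|\le\delta_0.$$

Then $S\asymp W/I$ for $|\zeta-Rz_*|\le\delta_0R$. The solution of $S=s$ is therefore $\zeta_*=Rz_*+O(\log R)$, which proves (11).

Let $\pi_l=(1+e^{Rz_l-\zeta})^{-1}$, so that $dy^l/d\zeta=\pi_l-\pi_0$. The coordinate $r=y^1$ increases along the geodesic from $r_a=Ra^1$ to $r_b=Rb^1$, with $dr/d\zeta\asymp\pi_1(1-\pi_0)$. Since $Z$ moves on a line, the geodesic lies on a graph

$$y^2=\chi(r)=\log(c_1+c_2e^r).$$

We have $\chi'=(\pi_2-\pi_0)/(\pi_1-\pi_0)\in(0,1)$, so $c_1,c_2>0$. Moreover $\chi'\asymp\pi_2/\pi_1$ and $1-\chi'\asymp(1-\pi_2)/(1-\pi_0)$. Hence

$$\chi'\le Ce^{-cR}\ \text{ if }\zeta\le R(z_2-2\delta_0),\qquad1-\chi'\le Ce^{-cR}\ \text{ if }\zeta\ge R(z_2+2\delta_0). \tag{12}$$

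From now on regard $S$ as a function of $r$, and write $r_*=y_*^1$. Its derivative is a constant multiple of $e^{(1-m_1)r-m_2\chi(r)}$, which extends $S$ to all of $\mathbb R$. On the geodesic, $S'\asymp W(\bar\zeta)/I$, where $\bar\zeta$ is the point of $[Rz_1,0]$ nearest to $\zeta$. The bounds on $\psi$ now give

$$\begin{gathered}S'\le C\ \text{ on }[r_a,r_b],\qquad s+S'(r_a)\le CS'(r_*),\\ S'(r_a)\le Ce^{-cR}S'(r_*)\ \text{ if }z_*>z_1,\qquad S\le Ce^{-cR}s\ \text{ if }\zeta\le\zeta_*-\delta_0R.\end{gathered} \tag{13}$$

Take the constant $c$ in the statement no larger than the exponents in (12) and (13).

*Step 3: Transverse error.* Put

$$\nu=y^2-\chi(r),\qquad\varrho(r)=C_1\big(\eta_1(1-\chi')+\eta_2\chi'\big).$$

For a large constant $C_1$, (12) gives $|e^\nu-1|\le\varrho(r)$ on $U\cup U'$. This inequality reads

$$|Z^2-c_1-c_2Z^1|\le C_1(\eta_1c_1+\eta_2c_2Z^1),$$

so it defines a $Z$-convex set. On $\mathcal K$ we therefore have $|\nu|\le2\varrho(r)$ and $r_a-1\le r\le r_b+1$. Since $\chi''=\chi'(1-\chi')$, we also have $|\varrho'|,|\varrho''|\le\varrho$.

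*Step 4: Longitudinal error.* Define $T$ by $T(r_*)=0$ and $T'(r)=S'(r)\int_{r_*}^r\varrho$, so that $T\ge0$. Consider

$$\phi_\pm=\pm S(r)+C_2T(r)+\frac{S'(r)}{\varrho(r)}\,\nu^2.$$

Along any planar geodesic,

$$\ddot r=\dot r\big((m_1+m_2\chi'-1)\dot r+m_2\dot\nu\big),\qquad\ddot\nu=\dot\nu\big((m_1+(m_2-2)\chi')\dot r+(m_2-1)\dot\nu\big).$$

It follows that

$$\mathcal AS=m_2S'\dot r\dot\nu,\qquad\mathcal AT=S'\varrho\,\dot r^2+\Big(\int_{r_*}^r\varrho\Big)\mathcal AS.$$

The first two derivatives of $S'/\varrho$ are bounded by $CS'/\varrho$. For fixed $C_2$ and large $R$, we have $C_2|\int_{r_*}^r\varrho|\le1$ on $\mathcal K$, because $\eta\le R^{-2}$. Using $|\nu|\le2\varrho$, we obtain on $\mathcal K$

$$\frac{\mathcal A\phi_\pm}{S'}\ge C_2\varrho\,\dot r^2+\frac{2\dot\nu^2}{\varrho}-C\big(|\dot r\dot\nu|+\dot\nu^2+\varrho\,\dot r^2\big),$$

with $C$ independent of $C_2$. The right side is nonnegative when $C_2$, and then $R$, is large.

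By Step 1, we may apply (10) to $\phi_\pm$. We have $S(r_a)=0$, $S(r_b)=1$, and

$$T(r_a)=\int_{r_a}^{r_*}\varrho S,\qquad T(r_b)=\int_{r_*}^{r_b}\varrho\,(1-S).$$

Also $\varrho\le C\eta_2$ on $U'$, by (12). Every point of $\mathrm{Bar}_s(U,U')$ therefore satisfies

$$|S(r)-s|\le C\Big(S'(r_a)\eta+s\eta_2+\int_{r_a}^{r_b}\varrho\min(S,s)\Big).$$

Since $|S''|\le CS'$, the left side is at least $cS'(r_*)\min(|r-r_*|,1)$. Now use $r_b-r_a\le CR$ and (13). They give $|r-r_*|\le CR\eta$ in all cases, and $|r-r_*|\le CR(\eta_1+\eta_2)$ if $z_*>z_1$.

If $z_*>z_2$, split the integral at $\zeta_*-\delta_0R$. To the left, $S\le Ce^{-cR}s$. To the right, $\varrho\le C\eta_2$. This gives $|r-r_*|\le CR\eta_2$.

Finally,

$$\Delta^1=r-r_*,\qquad\Delta^2=\nu+\chi(r)-\chi(r_*),\qquad|\nu|\le C\varrho(r_*).$$

These prove (a), (c) and (d). If $z_*<z_2$, then (12) gives $\varrho(r_*)\le C\eta_1$, and $\chi'\le Ce^{-cR}$ within distance one of $r_*$. This proves (b). ∎

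### C. A NOR Gate That Removes Errors

Consider finite binary trees whose internal nodes carry operations $\oplus_\theta$ and whose leaves carry constants or one of two inputs. An input may occur at many leaves. For given input values, a node is a *reset* if all input leaves lie below it, its second child is a constant, and one of the following holds:

- (R1) $z_*>z_i$.
- (R2) $z_k<z_*<z_i$, and its first child is a node that has a constant first child, has the same index $k$, and satisfies its own inequality $z_*<z_i$.

**Lemma 5.** *There are points $y_0\ne y_1$ in $\mathbb R^2$ and a tree with the following property. For all $X,X'\in\{0,1\}$, the inputs $y_X,y_{X'}$ make every node regular, make some node a reset, and give the output $y_{\mathrm{NOR}(X,X')}$.*

*Proof.* The numbers $m_l$ are nonzero and sum to two. After a permutation, we are in one of two cases: either $m_1,m_2<1$, or $m_0>1$, $m_2\ge1$ and $m_1<0$. Each node takes at most four values, so parameters can be chosen for all inputs at once.

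*Step 1: An operation common to both cases.* Let $\lambda_1=\min\{1,m_2/(1-m_1)\}\ne0$. If $z_1<z_2<0$, the slopes of $\psi$ are $1,\ 1-m_1,\ m_0-1,\ -1$. For $\theta=(1-m_1)\tau$, we get $z_*=\lambda_1z_2-\tau$, provided this number lies in $(z_1,z_2)$. Thus

$$a\oplus_\theta b=\big(b^1+\lambda_1(a^2-b^2)-\tau,\ a^2\big) \tag{14}$$

whenever $a^2<b^2$, $\tau>(1-\lambda_1)(b^2-a^2)$, and the first coordinate of the result exceeds $a^1$.

With a suitable constant $b$, this gives the *copy at level $L$*:

$$y\mapsto(\lambda_1y^2+L,\ y^2),\qquad\text{valid if }\lambda_1y^2+L>y^1.$$

*Step 2: The case $m_1,m_2<1$.* Exchanging coordinates gives mirrored versions of (14) and of the copy, with factor $\lambda_2=\min\{1,m_1/(1-m_2)\}\ne0$. Put $\lambda=\lambda_1\lambda_2$.

We also have the *clip* $y\mapsto(y^1,\max(y^2,L))$ for $y^2\ne L$, and its mirror image. To obtain it, take $a=y$, $b=(b^1,L+\tau)$ and $\theta=(1-m_2)\tau$, with $\tau$ and $-b^1$ large. Then $z_2<0<z_1$ and $\psi$ is maximal at $0$. If $y^2>L$, then $z_*<z_2$. If $y^2<L$, then $z_*=-\tau\in(z_2,0)$, and we call the clip *active*.

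Call a real function $\sigma$ of $(X,X')$ *available* if, for all constants $L_1,L_2$, some tree outputs $(L_1,\sigma+L_2)$ and ends with the mirrored operation (14) applied to a constant first child. Adding a constant preserves availability. We prove three rules.

(A1) *If a tree outputs $F$, then $\lambda_2F^1$ and $\lambda F^2$ are available.* A mirrored copy followed by a mirrored clip produces $b=(L',\lambda_2F^1+L)$. Here $L'>L_1$ is fixed and $L$ is any large number. Apply the mirrored (14) with $a=(L_1,-M)$ and $M$ large. The result is

$$\big(L_1,\ \lambda_2F^1+L+\lambda_2(L_1-L')-\tau\big).$$

Both $L$ and $\tau$ need only be large, so their difference is arbitrary. For $\lambda F^2$, apply a copy first.

(A2) *If $\sigma$ is available, so are $\pm\lambda\sigma$.* The plus sign follows from (A1). For the minus sign, apply (14) with $b=(0,\sigma)$ and a suitable constant $a$. The first coordinate of the result is $-\lambda_1\sigma$ plus a constant. Now use (A1).

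(A3) *If $\sigma_1,\dots,\sigma_M$ are available, so is $\lambda\sum_l\sigma_l$.* Suppose a tree outputs $b=(\Sigma,0)$. Apply (14) with $a=(L_1,\sigma_l+L_2)$, choosing $-L_2$, then $\tau$, then $-L_1$ large. Clip at level $0$. This adds $\lambda_1\sigma_l$ and a constant to $\Sigma$. Start from $\Sigma=0$, repeat for each $l$, and use (A1).

Rules (A1) and (A2) only append nodes with a constant child.

Set $y_X=(0,X)$. By the three rules, $\sigma=M(\frac12-X-X')$ is available for some $M>2\lambda^{-4}$. Clipping gives $(0,\sigma^+)$. By (A1) and (A2), $\tilde\sigma=\lambda^{-2}-\lambda^2\sigma^+$ is available. A second clip gives $(0,\tilde\sigma^+)$, where

$$\tilde\sigma^+=\lambda^{-2}\big(1-\mathrm{NOR}(X,X')\big).$$

Rules (A1) and (A2) then produce $(0,1-\lambda^2\tilde\sigma^+)$, which is the required output. For each input, one of these two clips is active. It is a reset of type (R2), with $k=2$.

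*Step 3: The case $m_0>1$, $m_2\ge1$, $m_1<0$.* Here $0<\lambda_1<1$. Put

$$\bar\lambda=1-\lambda_1,\qquad\mathbf 1=(1,1),\qquad\mu(y)=m_1y^1+(m_2-1)y^2,\qquad d(y)=y^2-y^1.$$

Then $\mu(\mathbf 1)=1-m_0$ and $\mu(\lambda_1,1)=-\bar\lambda$.

Suppose that $a^1<b^1$ and $d(a)<d(b)$, so that $z_2<z_1<0$. The slopes of $\psi$ are $1,\ 1-m_2,\ m_0-1,\ -1$, and $\psi(0)-\psi(z_2)=\mu(a)-\mu(b)$. Let $\theta=(m_0-1)\tau$ and $P=b-\tau\mathbf 1$, so that $\mu(P)=\mu(b)+\theta$. Then

$$a\oplus_\theta b=\begin{cases}P,&\mu(a)>\mu(P)\quad(\text{here }z_*=-\tau>z_1),\\ a,&\mu(a)<\mu(P)\quad(\text{here }z_*<z_2).\end{cases} \tag{15}$$

This has two useful special cases.

- A constant $a$ far enough in the direction $-\mathbf 1$ gives the *shift* $y\mapsto y-\tau\mathbf 1$, for any $\tau>0$.
- The constant $b=P+\tau\mathbf 1$, with $\tau$ large, gives *selection at $P$*. It is defined when $d(y)<d(P)$ and $\mu(y)\ne\mu(P)$, and it returns whichever of $y,P$ has smaller $\mu$. When it returns $P$, (R1) holds.

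Set $y_X=X(\lambda_1,1)$. Copy $y_X$ at level $1$ and apply a large shift. The result $a$ satisfies $a^1<0$, $d(a)<0$ and $\mu(a)=\mu_0-\bar\lambda X$, for a constant $\mu_0>0$. Apply (15) with $b=y_{X'}$ and $\theta=\mu_0+\bar\lambda/2$. There are no ties. The result has $\mu=\mu_0$ if $X=X'=0$, and $\mu\le\mu_0-\bar\lambda/2$ otherwise.

For large $h$, define $P$ by $P^2=h$ and $\mu(P)=\mu_0-\bar\lambda/4$. Then

$$P^1=\frac{m_2-1}{|m_1|}h+O(1),\qquad\frac{m_2-1}{|m_1|}<\lambda_1<1.$$

Apply the following operations in order.

1. Select at $P$. The input $(0,0)$ now gives $P$, and the other values are unchanged.
2. Copy at a large level $L$ independent of $h$. This sends $P$ to $P_1=(\lambda_1h+L,h)$. The other values remain independent of $h$.
3. Select at $P_0=P_1-(2,1)$. We have $d(P_0)>d(P_1)$ and $\mu(P_0)-\mu(P_1)=m_0-1-m_1>0$, so $P_1$ is kept. As $h\to\infty$, $d(P_0)\to\infty$ and $\mu(P_0)\to-\infty$. The other values therefore become $P_0$.
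4. Copy at level $\bar\lambda(h-1)$ and shift by $h-1$. This sends $P_0$ to $y_0$ and $P_1$ to $y_1$.

For each input, one of the two selections returns its constant and is a reset. ∎

### D. Proof of Theorem 2

*Step 1: Nominal values.* The output of the gate in Lemma 5 is constant near each of its four inputs. To see this, consider a reset node. Under (R1), $\psi$ is maximal at $z_j$, so $z_j-z_*$ is fixed by $\theta$ and the value of the node depends only on $b$. Under (R2), $z_*-z_i$ depends only on $z_j-z_i$, so the value depends only on $b$ and $a^i-a^j$. This difference is locally constant, because the first child passes it on unchanged from its own constant first child.

Now take any Boolean formula of NOR gates with bits at its leaves. Replace each gate by the tree of Lemma 5, duplicating subformulas as needed. Give every node $\mathsf w$ of the resulting tree a *nominal value*:

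- a constant leaf $a$ receives $Ra$, and a bit $X$ receives $Ry_X$;
- a node $\oplus_\theta$ receives $\Gamma_{s_{\mathsf w}}$ of the values of its children $\mathsf w0,\mathsf w1$, where $s_{\mathsf w}=e^{-R\theta}$.

Suppose the inputs of a gate are within $\sqrt R$ of $Ry_X$ and $Ry_{X'}$. For large $R$, estimate (11) and local Lipschitz continuity keep every rescaled pair in the gate inside its neighborhood $\mathcal N$. By local constancy, the output is within $C\log R\le\sqrt R$ of $Ry_{\mathrm{NOR}(X,X')}$. By induction, the root is within $\sqrt R$ of $Ry_X$, where $X$ is now the value of the formula.

*Step 2: Tolerances.* Within each gate, give the inputs tolerance $e^{-\sqrt R}$ and the constants tolerance $e^{-R}$. Propagate tolerances upward using Lemma 4, increasing $\eta_1,\eta_2$ to $e^{-cR}\eta$ when necessary. By (a), all tolerances are at most $R^Ce^{-\sqrt R}\le R^{-2}$.

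At a reset, the tolerance falls to $e^{-c'R}$ for some $c'>0$. For (R1) this follows from (d). For (R2), apply (b) at the first child and then (c). Above the reset, only values built from constants are joined in. The tolerance of the output is therefore below $e^{-\sqrt R}$ for large $R$, and we enlarge it to that value.

Fix such an $R$. Every node now has a compact planar neighborhood $U_{\mathsf w}$ of its nominal value, and at internal nodes

$$\mathrm{Bar}_{s_{\mathsf w}}(U_{\mathsf w0},U_{\mathsf w1})\subset\operatorname{int}U_{\mathsf w}. \tag{16}$$

Over all formulas, these triples of sets belong to finitely many families. Each family is parametrized continuously by a compact set $\mathcal N$, and (16) holds throughout it. Let $\mathcal B_0$ contain the origin and all these sets in its interior, and take $\mathcal B$ from Lemma 3.

If $y\in\mathcal B$ and $(y^1,y^2)\notin\operatorname{int}U_{\mathsf w}$, some test function strictly violates (10). The violation persists for nearby $y$ and nearby parameters. By compactness, there are a finite set $\mathcal T$ of test functions and $\delta>0$, both independent of the formula, such that for $y\in\mathcal B$,

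$$\phi(y)\le(1-s_{\mathsf w})\max_{U_{\mathsf w0}}\phi+s_{\mathsf w}\max_{U_{\mathsf w1}}\phi+\delta\quad\forall\phi\in\mathcal T\quad\Longrightarrow\quad(y^1,y^2)\in U_{\mathsf w}. \tag{17}$$

*Step 3: The instance.* Suppose the tree has depth at most $n$. Fix a smooth $\varphi\ge0$ supported in $(0,1)$ with integral one. Let $g_n(t)$ be diagonal, with $h$-th entry

$$\big(\varphi(nt-h+1)+n^{-4}\big)^{1/2}.$$

Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Choose $\vartheta_{\mathsf w}$ so that a standard normal variable exceeds it with probability $s_{\mathsf w}$. Let $\varsigma>0$ be a small constant, to be fixed in Step 4.

At a leaf, let $\Phi_{\mathsf w}$ be its nominal value. At an internal node of depth $h-1$, set

$$\Phi_{\mathsf w}(\xi)=\omega\Big(\frac{\vartheta_{\mathsf w}-\xi^h}{\varsigma}\Big)\Phi_{\mathsf w0}(\xi)+\omega\Big(\frac{\xi^h-\vartheta_{\mathsf w}}{\varsigma}\Big)\Phi_{\mathsf w1}(\xi).$$

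Define $\Psi(x)=\Lambda^{-1}\Phi_{\rm root}(\sqrt n\,x)$.

At each point, at most one leaf contributes to $\Phi_{\rm root}$. Its contribution is a constant vector times at most one cutoff in each coordinate. Thus $\Psi$ is smooth, $\Lambda\Psi$ takes values in $\mathcal B_0$, and $|\nabla\Psi|\le Cn$. The instance belongs to $\mathcal I_n(K)$ for a constant $K$ independent of $n$ and of the formula.

*Step 4: Backward induction.* Let $\Delta_{h,h'}$ be the increment of $\sqrt n\,x^h$ over $[(h'-1)/n,h'/n]$. Under $\mathbb P$, these increments are independent centered Gaussians. Their variance is $1+n^{-4}$ if $h=h'$ and $n^{-4}$ otherwise. With probability tending to one, all off-diagonal increments are at most $\varsigma/n$ in absolute value.

For a node $\mathsf w$ of depth $h$, let $E_{\mathsf w}\in\mathcal F_{h/n}$ be the event that:

- all off-diagonal increments up to time $h/n$ satisfy this bound;
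- the first $h$ diagonal increments fall on the sides of the thresholds leading to $\mathsf w$, each with margin $2\varsigma$.

We claim that for small $\varepsilon_0$ and $\varsigma$ and large $n$, every $\varepsilon_0$-equilibrium satisfies

$$(Y^1_{h/n},Y^2_{h/n})\in U_{\mathsf w}\quad\text{a.s. on }E_{\mathsf w}. \tag{18}$$

First apply Lemmas 2 and 3 with $\mathcal K$ equal to the planar section of $\mathcal B_0$. They show that $Y^3,\dots,Y^N$ are uniformly as small as we wish when $\varepsilon_0$ is small.

Let $\mathsf w$ be a leaf. On $E_{\mathsf w}$, the conditional probability that $Y_1$ equals its nominal value tends to one, uniformly. Apply Lemmas 2 and 3 with $\mathcal K$ equal to that point. This gives (18). Only finitely many leaf values and tolerances occur.

Let $\mathsf w$ be internal, and assume (18) for its children. On $E_{\mathsf w}$, the conditional probabilities of $E_{\mathsf w0}$ and $E_{\mathsf w1}$ differ from $1-s_{\mathsf w}$ and $s_{\mathsf w}$ by $O(\varsigma)+o(1)$, uniformly. Apply Lemma 3 to each $\phi\in\mathcal T$ between the times $h/n$ and $(h+1)/n$. There are three sources of error: Lemma 3 itself, these probabilities, and the coordinates $Y^3,\dots,Y^N$. Each can be made smaller than $\delta/3$, by choices independent of the node and of the formula. Then (17) gives (18).

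At the root, $(Y^1_0,Y^2_0)$ is within $\sqrt R+1$ of $Ry_X$. Also $0\le\mathcal J^i_0(u)-V^i_0\le\varepsilon_0$. If $R$ was chosen large enough, any vector within distance $1$ of $\mathcal J_0(u)$ determines the value $X$ of the formula.

*Step 5: The reductions.* Both OR and AND are NOR formulas of depth two, using the constant $0$. Let $h_0$ be the depth of the gate and $D=\lfloor n/(2h_0)\rfloor$.

For the first statement, take the formula computing the OR of $2^D$ unknown bits. The shape and thresholds of its tree do not depend on the bits. An evaluation of $\Psi$ can therefore be simulated by reading at most one bit.

Compare the all-zero string with a string having a single one in a uniformly random position. An algorithm that reads $M$ bits behaves differently on them with probability at most $M2^{-D}$. Success probability $2/3$ forces $M\ge2^D/3$.

For the second statement, expand a quantified Boolean formula with $D$ variables into its AND–OR tree. Deciding its value is PSPACE-complete [16]. To evaluate $\Psi$, follow one path of length at most $n$, evaluate the quantifier-free part at most once, and multiply the cutoffs. This takes polynomial time for a standard choice of $\omega$.

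Only finitely many real constants occur in $\Psi$, and they depend only on the game. Step 4 tolerates small changes in the thresholds and leaf values, because it uses finitely many continuous test functions with positive slack. These constants may therefore be taken rational, and the program for $\Psi$ can be produced in polynomial time. ∎

## V. Examples

### A. Two Players with Coupled Inputs

Let $\ell^i=\frac12|u^i|^2$ and $B_{12},B_{21}\ne\frac12$. Then

$$H^1=-\tfrac12|p^1|^2-B_{12}\,p^1\cdot p^2,$$

and symmetrically for $H^2$. Equation (3) holds with $\Lambda=\mathrm{diag}(2B_{21}-1,\,2B_{12}-1)$ and

$$\kappa_1=\frac{B_{21}}{2B_{21}-1},\qquad\kappa_2=\frac{B_{12}}{2B_{12}-1},\qquad\kappa_0=\frac{1-B_{12}-B_{21}}{(2B_{12}-1)(2B_{21}-1)}.$$

Theorem 1 applies exactly when

$$B_{12}B_{21}(1-B_{12}-B_{21})=0,$$

and Theorem 2 applies otherwise. Thus one-way influence is tractable, as is mutual influence whose coefficients sum to one. Every other game in this family is hard.

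### B. Perturbing a Linearly Solvable Game

Take the control costs of [1] with $\alpha=\left[\begin{smallmatrix}1&\gamma\\\gamma&1\end{smallmatrix}\right]$, $|\gamma|<1$, and add an input coupling $B_{12}=B_{21}=b$. Write $u=-\beta p$ and $u_\pm=u^1\pm u^2$. The sum and difference of the components of $-\beta H$ are

$$\tfrac14\big(c_1|u_+|^2+c_2|u_-|^2\big)\qquad\text{and}\qquad\tfrac12c_3\,u_+\cdot u_-,$$

where

$$c_1=1+2b,\qquad c_2=1-2b\,\frac{1-\gamma}{1+\gamma},\qquad c_3=1-\frac{2b\gamma}{1-\gamma}.$$

For small $b$, multiply the sum coordinate by $\lambda=2c_3-c_1$ and the difference coordinate by $\sqrt{c_2\lambda}$. This gives (3) with

$$\kappa_1=\kappa_2=-\frac{b}{(1-\gamma)\lambda}.$$

At $b=0$ the game is linearly solvable. For every sufficiently small $b\ne0$, all three weights are nonzero, and Theorem 2 applies with constants depending on $b$ and $\gamma$.

## VI. Conclusion

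For games of Cole–Hopf type, the number of nonzero weights determines the complexity of computing equilibrium costs on the classes $\mathcal I_n(K)$. With at most two, a nested path integral has polynomial cost for every fixed $K$. With three or more, the equilibrium values can evaluate Boolean formulas while correcting errors. This forces exponential query complexity and PSPACE-hardness, even for approximate subgame-perfect equilibria.

The hard instances use a large fixed cost bound, a Lipschitz constant that grows with $n$, and a time-varying input gain. The results do not cover games outside the Cole–Hopf class, nor the problem restricted to $g=I$ and $f=0$.
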